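# The Value of Labels for Domain Discriminators: Predicted Labels, Classes and Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unsupervised Domain Adaptation (UDA) commonly relies on a discriminator to check that a representation is domain invariant, and giving it predicted labels helps in practice. Bouvier et al. proved that predicted labels add nothing when the distributions are known, and left the finite sample case open. We determine how far their result extends. Take any test of invariance which uses $n$ source points labelled in $C$ classes and $m$ unlabelled target points, with $n\le m\le n^{3/2}$. Under bounded importance weights, a test which sees no label but knows the target distribution can match it with
$$n\cdot\min\{m,\sqrt{Cnm}\}$$
source points, up to logarithmic factors. An example shows that this number cannot be reduced, for any $C\ge2$. With few classes the rate is polynomially smaller than the product $nm$ obtained by trying all labellings. We also give an adaptation task on which predicted labels select a transferable representation from $n$ points, while every label-blind criterion needs order $n^2$.

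**Keywords:** Unsupervised Domain Adaptation · Invariant Representations · Inductive Bias · Sample Complexity

## 1 Introduction

In UDA, a model is trained on labelled data from a *source* distribution $p_S$ and unlabelled data from a *target* distribution $p_T$. Following [2], many methods look for a representation $z=\varphi(x)$ such that
$$p_S(z)\approx p_T(z),\tag{1}$$
and use a discriminator to report violations of (1). The discriminator of DANN [8] sees only $z$. That of CDAN [17] also sees the label predicted by a source classifier.

Bouvier, Very, Chastagnol, Tami and Hudelot [6] interpret predicted labels as a weak inductive bias. Their guarantee on the target risk needs a strong bias, so it does not cover this case. They also prove that the DANN and CDAN objectives coincide for discriminators of infinite capacity. They suggest that the benefit of predicted labels is a finite sample effect and leave its study open [6, Section 4.1 and Appendix B].

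Can the equality of DANN and CDAN be carried over to finite samples? If so, how much data does the label-blind discriminator need? Our contributions are as follows.

1. We show that $\tilde O(n\sqrt{Cnm})$ unlabelled source points can replace the labels in *any* test of invariance (Bound 2). This is the main result. It improves on the product bound $O(nm\log C)$ given by the standard enumeration argument (Bound 1).
2. We prove a matching lower bound against all label-blind tests, for every number of classes (Bound 3). The test which attains it compares weighted true labels in the source with predicted labels in the target, as does the transferability error of [6].
3. We show that the gap can decide the target risk (Proposition 2). This confirms, on an explicit family of tasks, the finite sample effect suggested in [6].

## 2 Preliminaries

There are $C\ge2$ classes, and $[C]=\{1,\dots,C\}$. As in [6], labels $Y$ are one-hot vectors when they enter a risk, and $\varepsilon_T(g\varphi)=\mathbb E_T\|g(\varphi(X))-Y\|^2$. For weights $w$, a classifier $g$ and a class $\mathcal F_C$ of critics with values in $[-1,1]^C$, the approximated transferability error is
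$$\widehat{\mathrm{TSF}}(w,\varphi,g)=\sup_{\mathbf f\in\mathcal F_C}\big\{\mathbb E_T[g(Z)\cdot\mathbf f(Z)]-\mathbb E_S[w(Z)\,Y\cdot\mathbf f(Z)]\big\}.\tag{2}$$
Write $\mathrm{DANN}(\varphi)$ and $\mathrm{CDAN}(\varphi)$ for the optimal population objectives of discriminators which read $z$ and $g(z)\otimes z$ respectively.

**Proposition 1 (Bouvier et al. [6]).** *If the same classifier $g$ is used in both domains and both discriminators have infinite capacity, then $\mathrm{DANN}(\varphi)=\mathrm{CDAN}(\varphi)$.*

The reason is that $g(z)$ is a function of $z$. With finite samples, however, the labels also tell the discriminator *which* function of $z$ to look at.

## 3 Theory

We first model discriminators as tests (3.1). We then give two finite sample versions of Proposition 1 (3.2) and show that together they are tight (3.3).

### 3.1 Discriminators as tests

**Core assumptions.** The representation is fixed, and we write $P=p_S(z)$ and $Q=p_T(z)$.

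- (H1) The representation space $\mathcal Z$ is finite. No bound depends on its size.
- (H2) Importance weights are bounded: $Q/B\le P\le BQ$ for a fixed constant $B\ge2$.

Nothing is assumed about $p_S(y|z)$.

**Two kinds of discriminator.** A *label-aware $(n,m)$-test* is a map
$$\Psi:(\mathcal Z\times[C])^n\times\mathcal Z^m\to[0,1].$$
It gives the probability of rejecting invariance from independent i.i.d. source and target samples. It may train a classifier, predict labels, estimate weights and fit critics in any way.

A *label-blind $N$-test* sees $N$ i.i.d. points from $P$ and is given $Q$ itself. It models a DANN discriminator with unlimited capacity and unlimited target data.

A test is *valid* if it rejects with probability at most $1/3$ whenever $P=Q$. It *detects* a pair $(p_S,p_T)$ if it rejects it with probability at least $2/3$.

**Definition 1 (Value of labels).** *$N^\star(n,m,C)$ is the least $N$ with the following property. For every $\mathcal Z$ and every valid label-aware $(n,m)$-test $\Psi$, some valid label-blind $N$-test detects all the pairs which satisfy (H2) and are detected by $\Psi$.*

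### 3.2 Removing the labels

A blind test can always try every labelling of a small sample [7,10].

**Bound 1 (Product bound).** *$N^\star(n,m,C)=O(nm\log C)$. The blind test does not need (H2), and needs only $O(nm\log C)$ target points in place of $Q$.*

The proof is in Appendix A.1. When there are few classes, a blind test can do polynomially better.

**Bound 2 (Beyond the product).** *There is an absolute constant $c$ such that, for $n\ge n_0(B)$ and $Cn\le m\le n^{3/2}$,*
$$N^\star(n,m,C)\le n\sqrt{Cnm}\,(\log n)^c.$$

The proof is in Appendix A.2. It studies the gradient of the rejection probability with respect to the target distribution. Validity forces the bulk of this gradient to have squared norm of order $n$, although its natural estimator has variance of order $m$.

Averaging that variance away would require guessing $m$ labels, which leads back to Bound 1. Guessing $\sqrt{Cnm}$ labels removes all of it except a part which is *linear* in the labelled distribution. That part lies in an ellipsoid known to the blind test, and quadratic statistics can check it without further labels.

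### 3.3 Tightness

**Bound 3 (Lower bound).** *For large $n$, $n\le m\le n^{3/2}$ and every $C\ge2$,*
$$N^\star(n,m,C)=\Omega\!\left(\frac{n\min\{m,\sqrt{Cnm}\}}{(\log n)^{12}}\right).$$

The proof is in Appendix A.3. Using Bound 2 when $Cn\le m$ and Bound 1 otherwise, we obtain the rate.

**Theorem 1.** *For large $n$, $n\le m\le n^{3/2}$ and $C\ge2$, up to factors polynomial in $\log(nC)$,*
$$N^\star(n,m,C)\asymp n\cdot\min\{m,\sqrt{Cnm}\}.$$

This has two consequences.

1. Proposition 1 survives in finite samples only at a polynomial cost. For $m=n$, the cost is a square.
2. The cost depends on the number of classes. It is $n^{3/2}m^{1/2}$ for binary labels, grows as $\sqrt C$, and reaches the product bound at $C=m/n$.

## 4 The role of predicted labels in adaptation

Theorem 1 concerns the detection of shift. The following family shows that the quadratic gap also occurs for the target risk.

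**Tasks.** Fix $A\ge1$, and let $d=\lfloor n/2\rfloor$ and $\epsilon=A/\sqrt n\le1/2$. Representations are $z=(a,\sigma)\in\mathbb F_2^d\times\{\pm1\}$, and classifiers are the parities $\chi_s(a)=(-1)^{s\cdot a}$. An input is a pair $X=(Z_0,Z_1)$. The two candidate representations are $\varphi_j(X)=Z_j$.

A task is indexed by $s\ne0$ and $b\in\{0,1\}$. In both domains the class is $\chi_s(a_b)$, so covariate shift holds.

- In the source, $Z_0=Z_1$ is uniform.
- In the target, $Z_b$ is uniform, and $Z_{1-b}$ is independent of it with density $1+\epsilon\sigma\chi_s(a)$.

Both representations have the same empirical source risk, so the DANN objective can separate them only through its discriminator. Only $\varphi_b$ is invariant. The classifier $\chi_s$ has target risk $0$ on $\varphi_b$ and $1$ on $\varphi_{1-b}$.

**Proposition 2 (Strength in finite samples).** *Let $g$ be a parity consistent with $n$ labelled source points.*

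1. *Choose the representation which minimizes the empirical version of (2) on these points and $n$ target points, with $w=1$ and the two critics $\pm(\sigma,-\sigma)$. On every task, the expected target risk is at most $6e^{-A^2/32}+2^{-n/2}$.*
2. *Choose the representation by any rule which sees only unlabelled inputs, at most $n^2/(5A^2)$ of them from the target. Averaged over tasks, the expected target risk is at least $1/2-o(1)$ as $n\to\infty$.*

The proof is in Appendix A.4. The ratio of the two risks can be made arbitrarily small, although the population objectives of Proposition 1 agree.

## 5 Related work

Concerning adaptation, the closest work is [6], which raises the question. Discrepancies built around a source classifier have favourable estimation bounds [13,23], but those bounds do not exclude an equally good label-blind statistic. The lower bounds of [3,11] concern learning the target classifier. Predicted labels are used to detect shift in [16] and are compared empirically with domain classifiers in [21]. Lee, Shekhar and Kim [15] use auxiliary variables to reduce the asymptotic variance of a two-sample test. We know of no earlier determination of $N^\star$.

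Concerning testing, labels act here as an untrusted certificate, as colourings do in nondeterministic graph testing [18]. Chiesa and Gur [7] show that a distribution tester with a $p$-bit proof and $s$ samples can be simulated with $O(ps)$ samples, and that quadratic savings occur. Bound 1 adapts their argument. Bound 2 shows that labels attached to random points are worth less than this product when classes are few.

One may also read $\Psi$ as a constraint of arity $n$ and appeal to subsampling of dense constraint satisfaction problems [10]. At constant accuracy, the large-arity theorem of [4] uses $\tilde O(n^{12}\log^2C)$ points, and the optimal rates of [1] are for fixed arity. Neither involves $m$.

Concerning technique, we borrow the reduction of covariances by conditioning [19,22], multilevel estimation [9], chaining, and the Poisson chaos expansion [14]. The blind lower bounds use the $\chi^2$ method [12] on noisy parities and on a variant of the stochastic block model [20].

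## 6 Conclusion

The equality of DANN and CDAN in [6] extends to finite samples at the price of $n\min\{m,\sqrt{Cnm}\}$ unlabelled source points, and this price is optimal up to logarithms.

The result is a worst case over tests and distributions, and our examples are built for the purpose. Bound 2 proves that a blind test exists without giving an efficient one. We have not determined the rate for $m>n^{3/2}$, nor whether Bound 2 holds without (H2).

## A Proofs

### A.1 Proof of Bound 1

For a labelled sample $V$ of size $n$, let
$$\Delta(V)=\mathbb E_{T\sim Q^m}\Psi(V,T)-\mathbb E_{T\sim P^m}\Psi(V,T).$$
If $P=Q$, then $\Delta\equiv0$. If $\Psi$ detects the pair, validity for the same source with target $P$ gives $\mathbb E\Delta(V)\ge1/3$. Since $\Delta\le1$, it follows that $\Pr(\Delta(V)\ge1/6)\ge1/5$.

The blind test draws ten blocks of $n$ source points and labels each in all $C^n$ ways. It estimates all the resulting values of $\Delta$ on the same $O(n\log C)$ fresh blocks of $m$ points from each domain. By Hoeffding's inequality and a union bound, all errors are below $1/12$ with probability at least $0.9$.

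The test rejects if some estimate exceeds $1/12$. It is valid, and its power is at least $0.9-(4/5)^{10}>2/3$. $\square$

### A.2 Proof of Bound 2

Let $H=(\log n)^{c_1}$, where the constant $c_1\ge3$ is chosen at the end. We write $X\lesssim Y$ if $X\le(\log n)^{c_0}Y$ for large $n$, with $c_0$ an absolute constant independent of $c_1$. Set
$$t=\sqrt{Cnm},\qquad N=\lceil H^2nt\rceil,\qquad\lambda=n^2/t,\qquad\gamma=1/(2B).$$
Choose the integer $I\ge1$ with $t/n\le2^I<2t/n$. The hypotheses give
$$n\le t\le m,\qquad tm\le m^2\le n^3,\qquad\lambda\le n,\qquad m/\lambda\le n.\tag{3}$$

Suppose that $N^\star>8N$. Then there are a valid $\Psi$ and a target $Q$ such that no valid test on $8N$ unlabelled points detects all the sources which satisfy (H2) and are detected by $\Psi$ against $Q$. We index these sources by $\theta$ and derive a contradiction.

Restrict $\mathcal Z$ to the support of $Q$. Norms and inner products of functions are those of $L^2(Q)$, and $\|\cdot\|_1$ is the norm of $L^1(Q)$. Put $u=P/Q-1$, so that $|u|\le B$.

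#### Step 1: a prior which is hard to detect

**Lemma 1.** *There is a finitely supported prior on $\theta$ with $\mathrm{KL}(\mathbb EP^{4N}\,\|\,Q^{4N})=O(\log N)$.*

*Proof.* Let $N_0=8N$. By compactness and the minimax theorem, there is a finitely supported prior under which every valid test has average power below $2/3$. Its mixture $\bar P=\mathbb EP^{N_0}$ is therefore within total variation $2/3$ of $Q^{N_0}$.

Multiply the joint law of $(\theta,Z_1,\dots,Z_{N_0})$ by $\min(1,Q^{N_0}/\bar P)$ and normalize. The new law has density at most $3$ with respect to the old one, and its sample marginal has density at most $3$ with respect to $Q^{N_0}$. Its $\theta$-marginal is our prior.

Let $\rho_iP$ be the new conditional law of $Z_i$ given $(\theta,Z_{<i})$, and let $\kappa_i=\mathbb E_P(\sqrt{\rho_i}-1)^2$. This is at most $\mathrm{KL}(\rho_iP\|P)$, so the chain rule gives $\sum_i\mathbb E\kappa_i\le\log3$.

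We now restore independence. Let $\delta_i=\mathbb E_P(1/2-\rho_i)_+\le6\kappa_i$, and define an output $O_i$ as follows.

- With probability $\min\{1,1/(2\rho_i(Z_i))\}$, output $Z_i$.
- Otherwise, with probability $\delta_i/(1/2+\delta_i)$, output a draw from $(1/2-\rho_i)_+P/\delta_i$.
- In the remaining case, output a blank.

Given $\theta$, the outputs are independent. Each is blank with probability $1/2$ and otherwise has law $P$.

Compare this with a reference rule which keeps $Z_i$ with probability $1/2$, and otherwise outputs a draw from $Q$ with probability $1/N_0$ and a blank with the remaining probability. Bounding KL by $\chi^2$, the first decision contributes expected divergence at most $6\kappa_i$. The second contributes at most $2\delta_i\log(BN_0)+2/N_0$.

Hence the law of $(O_i)_i$ has divergence $O(\log N)$ from the output of the reference rule on $Q^{N_0}$, whose non-blank entries are i.i.d. from $Q$. Condition on the pattern of blanks, which is independent of $\theta$. At least $4N$ entries are non-blank with probability at least $1/2$, and the lemma follows. $\square$

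#### Step 2: what limited advice can reveal

From now on, $\theta$ is drawn from this prior. Given $\theta$, let $\Pi$ be a Poisson process of intensity $NP$.

We say that a variable $W$ *costs* $b\ge1$ if it is generated by a kernel $\pi(\cdot|\theta,\Pi)$ and some kernel $\pi_0(\cdot|\Pi)$ satisfies $\mathbb E\,\mathrm{KL}(\pi\|\pi_0)\le b$. By the chain rule, costs add when variables are generated in succession.

**Lemma 2.** *Let $W$ cost $b$. Let a function $f$ and an operator $M$ on $L^2(Q)$ be determined by $W$, with $\|M\|_{\mathrm{op}}\le1$. Then*
$$|\mathbb E\langle f,u\rangle|\lesssim\sqrt{\frac bN\,\mathbb E\|f\|^2},\qquad|\mathbb E\langle u,Mu\rangle|\lesssim\frac{b+\sqrt{b\,\mathbb E\|M\|_{\mathrm{HS}}^2}}N.$$

*Proof.* Draw $2N$ further points $Z_j$ from $P$. Let $u_j$ and $\Sigma_j$ be the conditional mean and covariance kernel of $u$ given $(\Pi,W,Z_1,\dots,Z_j)$.

The total number of points exceeds $4N$ with exponentially small probability, and each point contributes divergence at most $\log B$. By Lemma 1, the law of $(\Pi,W,Z_1,\dots,Z_{2N})$ thus has divergence $\lesssim b$ from the law in which all points come from $Q$ and $W$ comes from $\pi_0$. The chain rule gives
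$$\sum_{j<2N}\mathbb E\,\mathrm{KL}\big((1+u_j)Q\,\|\,Q\big)\lesssim b.$$
By (H2), each term is at least a constant times $\mathbb E\|u_j\|^2$, which is nondecreasing in $j$. So $\mathbb E\|u_j\|^2\lesssim b/N$ for $j\le N$. The first claim follows by Cauchy–Schwarz.

Bayes' rule gives
$$u_{j+1}-u_j=\frac{\Sigma_j(\cdot,Z_{j+1})}{1+u_j(Z_{j+1})},$$
so $\mathbb E\|u_{j+1}-u_j\|^2\ge\mathbb E\|\Sigma_j\|^2_{\mathrm{HS}}/B$. These increments are orthogonal. Hence some $j<N$ has $\mathbb E\|\Sigma_j\|_{\mathrm{HS}}^2\lesssim b/N^2$. For this $j$, write
$$\mathbb E\langle u,Mu\rangle=\mathbb E\langle u_j,Mu_j\rangle+\mathbb E\operatorname{tr}(M\Sigma_j)$$
and apply Cauchy–Schwarz. $\square$

#### Step 3: a gradient which witnesses the shift

Let $\Omega=(\mathcal Z\times[C])\sqcup\mathcal Z$ be the set of labelled source points and target points. For a function $\phi$ of a point configuration $\eta$ on $\Omega$, let $D_x\phi(\eta)=\phi(\eta+\delta_x)-\phi(\eta)$.

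We use the chaos expansion [14]. If $\eta\sim\mathrm{Poi}(\nu)$ and $\phi$ is bounded with values in a Euclidean space, then $\phi(\eta)$ is an orthogonal sum of terms with second moments
$$c_j=\frac1{j!}\int\|\mathbb ED_{x_1}\cdots D_{x_j}\phi\|^2\,d\nu^{\otimes j},\qquad j\ge0.$$
The first two terms are $\mathbb E\phi$ and $\int\mathbb ED_x\phi\,d(\eta-\nu)$.

For $q\ge2$, let $\phi^{(q)}(\eta)$ be the mean of $\phi$ after each point of $\eta$ is kept independently with probability $1/q$. Then $D_x(\phi^{(q)})=q^{-1}(D_x\phi)^{(q)}$. So under $\mathrm{Poi}(q\nu)$, the terms of $\phi^{(q)}$ have second moments $q^{-j}c_j$. For $\eta\sim\mathrm{Poi}(q\nu)$, with expectations of $\phi$ and $D_x\phi$ still taken under $\mathrm{Poi}(\nu)$, this yields
$$\mathbb E\Big\|\phi^{(q)}(\eta)-\mathbb E\phi-\int\mathbb ED_x\phi\,d(\eta/q-\nu)\Big\|^2=\sum_{j\ge2}q^{-j}c_j\le\frac{\mathbb E\|\phi\|^2}{q^2},\tag{4}$$
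$$\int\mathbb E\big\|(D_x\phi)^{(q)}(\eta)-\mathbb ED_x\phi\big\|^2d\nu=\sum_{j\ge2}jq^{1-j}c_j\le\frac{2\,\mathbb E\|\phi\|^2}{q}.\tag{5}$$

Let $\psi_0(\eta)$ be the mean of $\Psi$ over ordered selections of $n$ source and $m$ target points of $\eta$, or $0$ if there are too few. Put $\psi=\psi_0^{(2)}$. For every intensity $\nu$, with $c_j$ computed for $\psi_0$ under $\nu/2$,
$$\int\mathbb E(D_x\psi)^2d\nu=\sum_jj2^{-j}c_j\le1.\tag{6}$$

Fix $\theta$. Consider $s\in[0,1]$, a labelling kernel $K(y|z)$, and a function $r$ in the box
$$-s(u_++\gamma)\le r\le s(u_-+\gamma),$$
where $u_\pm\ge0$ are the positive and negative parts of $u$. Define an intensity on $\Omega$ by
$$\nu(z,y)=4n\,(1+u+r)(z)\,K(y|z)\,Q(z),\qquad\nu(z)=4m\,(1+su+r)(z)\,Q(z).$$
Both $1+u+r$ and $1+su+r$ lie in $[\gamma,B+\gamma]$. With expectations under $\mathrm{Poi}(\nu)$, set
$$h_T(z)=4m\,\mathbb ED_z\psi,\qquad h_S(z)=\max_y\,4n\,\mathbb ED_{(z,y)}\psi,\qquad a=h_S+h_T-2\lambda r.$$

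**Lemma 3.** *For each $\theta$, one can choose $(s,K,r)$ such that $\lambda\|r\|^2\le1$, $\|h_S\|^2\le4n/\gamma$, and*
$$-\langle h_T,u\rangle\ge\tfrac14+\gamma\|a\|_1+\|(au)_-\|_1.\tag{7}$$

*Proof.* Let $V(s)=\max_{K,r}\{\mathbb E\psi-\lambda\|r\|^2\}$. Writing $r=s\bar r$ makes this a maximum of smooth functions over a fixed compact set, so $V$ is Lipschitz.

Detection gives $V(0)\ge0.6$ for large $n$. At $s=1$, the normalized source and target marginals coincide for every $r$, so validity gives $V(1)\le1/3$. Before $V$ first reaches $1/3$, there is therefore a point $s>0$ of differentiability with $V'(s)\le-1/4$. Take a maximizer at this point. Since $V(s)>0$, we have $\lambda\|r\|^2\le1$.

The derivative of $\mathbb E\psi$ with respect to $\nu(x)$ is $\mathbb ED_x\psi$. By optimality, $K(\cdot|z)$ is supported on labels which attain the maximum in $h_S(z)$. The bound on $\|h_S\|$ then follows from (6).

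The gradient of the objective with respect to $r$ is $a$. So $\bar r=u_-+\gamma$ where $a>0$, and $\bar r=-(u_++\gamma)$ where $a<0$. Finally, the objective with $(K,\bar r)$ fixed touches $V$ from below at $s$. Thus
$$V'(s)=\langle h_T,u\rangle+\langle a,\bar r\rangle=\langle h_T,u\rangle+\gamma\|a\|_1+\|(au)_-\|_1.\qquad\square$$

Fix these choices for each $\theta$, and put $\alpha=\mathbb E\|a\|_1$. We will show that (7) fails on average.

#### Step 4: describing the gradient at low cost

**Simulation.** A process $\mathrm{Poi}(q\nu)$ can be generated at cost $\lesssim qn$ from a part of $\Pi$ of intensity $O(qm)P$, as follows.

1. Reveal a rounding $s'$ of $s$ to a multiple of $1/N$. This costs $\log(N+1)$.
2. From $\Pi$ and the known $Q$, form processes of intensities $16B^2qnP$ and $16B^2qm\,((1-s')Q+s'P)$.
3. Keep their points with respective probabilities
$$\frac{1+u+r}{4B^2(1+u)}\qquad\text{and}\qquad\frac{1+su+r}{4B^2(1+s'u)},$$
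and label the kept source points using $K$.

The reference kernel keeps points with probability $1/(4B^2)$ and labels them uniformly. Bounding each Bernoulli divergence by $\chi^2$, the third stage costs
$$O\big(qn\log C+qm\|r\|^2+qm/N^2\big)\lesssim qn,$$
by (3). In the same way, let $\nu_0=4m(1+su)Q$ on the target part of $\Omega$, and $q_0=m/n$. Then $\mathrm{Poi}(q_0\nu_0)$ costs $\lesssim1$.

All the processes below together use intensity $O(4^Im+m^2/n)=O(nt)\le N$. We take them from disjoint random parts of $\Pi$, so they are independent given $\theta$.

**Linearization.** Let $\hat h(\eta)$ be the function $z\mapsto4mD_z\psi(\eta)$. Under $\mathrm{Poi}(\nu)$ it has mean $h_T$, and (6) gives $\mathbb E\|\hat h\|^2=O(m)$. Let $J(x)=\mathbb ED_x\hat h\in L^2(Q)$, so that $\int\|J\|^2d\nu=O(m)$.

For $1\le i\le I$, draw $\eta_i\sim\mathrm{Poi}(2^i\nu)$ and put
$$J_i(x)=(D_x\hat h)^{(2^i)}(\eta_i),\qquad J_0=0,\qquad d_i=J_i-J_{i-1}.$$
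By (5),
$$\mathbb E\int\|J_i-J\|^2d\nu\lesssim m2^{-i},\qquad\mathbb E\int\|d_i\|^2d\nu\lesssim m2^{-i}.\tag{8}$$

Let $q=2^I$. Draw also $\eta\sim\mathrm{Poi}(q\nu)$ and $\eta_0\sim\mathrm{Poi}(q_0\nu_0)$. Define $h_0$ and $e$ by
$$h_0=\hat h^{(q)}(\eta)-\frac1q\int J_I\,d\eta+\frac1{q_0}\int J_I\,d\eta_0,\qquad h_T=h_0+\int J_I\,d(\nu-\nu_0)+e.$$
The processes which determine $h_0$ cost $\lesssim t$. The function $-e$ is the sum of three terms:

- the remainder in (4) for $\phi=\hat h$;
- $\int(J-J_I)\,d(\eta/q-\nu)$;
- $\int J_I\,d(\eta_0/q_0-\nu_0)$.

The first two have second moment $\lesssim m/q^2\le n$, and the third has second moment $\lesssim m/q_0=n$. Therefore
$$\mathbb E[e\mid\theta,\eta_1,\dots,\eta_I]=0,\qquad\mathbb E\|e\|^2\lesssim n.\tag{9}$$

**Factorization.** Write $\int d_i\,d(\nu-\nu_0)=A_i\xi_i$, with $A_i:\mathbb R^\Omega\to L^2(Q)$ and $\xi_i\in\mathbb R^\Omega$ given in the table. A column with $d_i(x)=0$ is set to zero.

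| $x$ | column $x$ of $A_i$ | $\xi_i(x)$ |
|---|---|---|
| source $(z,y)$ | $\sqrt{nm2^{-i}Q(z)}\;d_i(x)/\Vert d_i(x)\Vert$ | $\nu(x)\Vert d_i(x)\Vert/\sqrt{nm2^{-i}Q(z)}$ |
| target $z$ | $4m\sqrt{Q(z)/\lambda}\;d_i(x)$ | $\sqrt{\lambda Q(z)}\,r(z)$ |

The source columns contribute at most $Cnm2^{-i}=t^22^{-i}$ to $\|A_i\|^2_{\mathrm{HS}}$. The target columns contribute $O(m/\lambda)\int\|d_i\|^2d\nu$. Since $\nu(z,y)=O(nQ(z))$, we also have $\|\xi_i\|^2\le1+O(2^i/m)\int\|d_i\|^2d\nu$.

With $\xi=(\xi_1,\dots,\xi_I)$, (3) and (8) now give
$$h_T=h_0+\sum_iA_i\xi_i+e,\qquad\mathbb E\|A_i\|_{\mathrm{HS}}^2\lesssim t^22^{-i},\qquad\mathbb E\|\xi\|^2\lesssim1.\tag{10}$$
The operators $A_1,\dots,A_i$ are determined by $\eta_1,\dots,\eta_i$, which cost $\lesssim2^in$.

#### Step 5: the shift is small in the directions of the linear part

Let $|A_i(z)|$ be the Euclidean norm of row $z$, so that $\int|A_i(z)|^2dQ=\|A_i\|^2_{\mathrm{HS}}$. Define
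$$\mathcal E_i=\{z:\ |A_j(z)|^2>Hn^2t\text{ for some }j\le i\},\qquad\mathcal E=\mathcal E_I.$$
Markov's inequality gives
$$\mathbb E\,Q(\mathcal E)\lesssim t/(Hn^2).\tag{11}$$

Let $U_i$ be the block operator $[A_1,\dots,A_i,0,\dots,0]$ with the rows in $\mathcal E_i$ set to zero, and let $U_0=0$. A row erased at stage $i$ had squared norm at most $IHn^2t\le I|A_i(z)|^2$. Hence $\|U_i-U_{i-1}\|^2_{\mathrm{HS}}\le I\|A_i\|^2_{\mathrm{HS}}$.

Put $R_i=(U_iU_i^*+n)^{-1}$ and $M_i=1-nR_i$, so that $0\preceq M_i\preceq1$ and $M_0=0$. The resolvent identity reads
$$M_i-M_{i-1}=nR_i\big[U_i(U_i-U_{i-1})^*+(U_i-U_{i-1})U_{i-1}^*\big]R_{i-1}.$$
Since $\|R_i\|_{\mathrm{op}}\le1/n$ and $\|R_iU_i\|_{\mathrm{op}}\le1/(2\sqrt n)$, we obtain
$$\mathbb E\|M_i-M_{i-1}\|^2_{\mathrm{HS}}\le\frac1n\,\mathbb E\|U_i-U_{i-1}\|^2_{\mathrm{HS}}\lesssim\frac{t^2}{2^in}.$$
Apply Lemma 2 to each increment, with $b\lesssim2^in$, and sum. Writing $M=M_I$ and $U=U_I$,
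$$\mathbb E\langle u,Mu\rangle\lesssim t/N.\tag{12}$$

#### Step 6: the contribution outside $\mathcal E$

A prime on a function denotes multiplication by $\mathbf 1_{\mathcal Z\setminus\mathcal E}$. Let $v=(2\lambda r-h_S-e)'$. By Lemma 3, (9) and (10),
$$h_0'+U\xi=a'+v,\qquad\mathbb E\|v\|^2\lesssim n.$$
We control $a$ only in $L^1$, so we first remove its large values.

Reveal $\hat\xi=\xi+\zeta/\sqrt t$, where $\zeta$ is an independent standard Gaussian vector. This costs $t\,\mathbb E\|\xi\|^2/2\lesssim t$. Given $U$, each coordinate of $\omega=U\zeta/\sqrt t$ is a centred Gaussian of variance at most $IHn^2$.

Let $\tau=Hn$ and $\operatorname{soft}(x)=\operatorname{sign}(x)(|x|-\tau)_+$. Let $\operatorname{clip}$ be the projection onto $[-\tau,\tau]$. Define
$$\hat a=\operatorname{soft}(h_0'+U\hat\xi)=\operatorname{soft}(a'+v+\omega),\qquad a^\circ=\operatorname{soft}\big(a'+\operatorname{clip}(v+\omega)\big).$$
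Pointwise, $a^\circ$ lies between $0$ and $a'$, and
$$|a'-a^\circ|\le\min(|a|,2\tau),\qquad|\hat a-a^\circ|\le(|v|-\tau/2)_++(|\omega|-\tau/2)_+.$$
Since $H/I=\Omega((\log n)^2)$, the first two moments of the Gaussian term decay faster than any power of $n$. Also $(|v|-\tau/2)_+\le v^2/\tau$. Setting $\Delta=h_0'-\hat a+U\xi=a'+v-\hat a$, we get
$$\mathbb E\|\hat a-a^\circ\|_1\lesssim1/H,\qquad\mathbb E\|\Delta\|^2\lesssim Hn(1+\alpha).\tag{13}$$

Now split
$$\langle\Delta,u\rangle=\langle\Delta,Mu\rangle+\langle(1-M)U\xi,u\rangle+\langle(1-M)(h_0'-\hat a),u\rangle.$$
We have $M^2\preceq M$ and $(1-M)UU^*(1-M)\preceq nM\preceq n$. So the first two terms are together at most
$$\big(\|\Delta\|+\sqrt n\|\xi\|\big)\langle u,Mu\rangle^{1/2}$$
in absolute value. In the third term, the function $(1-M)(h_0'-\hat a)$ has norm at most $\|\Delta\|+\sqrt n\|\xi\|$ and is determined by variables of cost $\lesssim t$. By (12), (13) and Lemma 2,
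$$|\mathbb E\langle\Delta,u\rangle|\lesssim\sqrt{Hn(1+\alpha)t/N}\le\sqrt{(1+\alpha)/H}.$$

Finally, $h_T'=\Delta+\hat a+e'$. By (9), $\mathbb E\langle e',u\rangle=0$, and pointwise $-a^\circ u\le(a'u)_-$. Hence
$$-\mathbb E\langle h_T',u\rangle-\mathbb E\|(a'u)_-\|_1\lesssim\sqrt{(1+\alpha)/H}.\tag{14}$$

#### Step 7: the contribution of $\mathcal E$

On $\mathcal E$ we use $h_T=a+2\lambda r-h_S$. By Lemma 3 and (11),
$$\mathbb E|\langle\lambda r\mathbf 1_{\mathcal E},u\rangle|\le B\sqrt{\lambda\,\mathbb EQ(\mathcal E)}\lesssim H^{-1/2}.$$

For $h_S$, draw $4^I$ further copies of $\mathrm{Poi}(\nu)$. Let $f_j(z)$ be the maximum over $y$ of the average of $4nD_{(z,y)}\psi$ on the first $2^j$ copies. These copies are independent of $\mathcal E$ given $\theta$. Since $|D_x\psi|\le1$, Hoeffding's inequality and a union bound over labels give
$$\mathbb E\big[(f_j(z)-h_S(z))^2\mid\theta,\mathcal E\big]\lesssim n^22^{-j}.$$
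Using (11), we bound the terms of the telescoping sum from $j=I$ to $j=2I$.

- The function $f_I\mathbf 1_{\mathcal E}$ costs $\lesssim t$ and has mean squared norm $\lesssim n$.
- For $I<j\le2I$, the function $(f_j-f_{j-1})\mathbf 1_{\mathcal E}$ costs $\lesssim2^jn$ and has mean squared norm $\lesssim t2^{-j}$.
- The remainder satisfies $\mathbb E\|(h_S-f_{2I})\mathbf 1_{\mathcal E}\|_1\lesssim n2^{-I}\,t/(Hn^2)\le1/H$.

By Lemma 2, each term of the first two kinds has mean inner product with $u$ of absolute value $\lesssim\sqrt{nt/N}\le1/H$. Therefore
$$-\mathbb E\langle h_T\mathbf 1_{\mathcal E},u\rangle-\mathbb E\|(au)_-\mathbf 1_{\mathcal E}\|_1\lesssim H^{-1/2}.\tag{15}$$

Add (14) and (15), and compare with the expectation of (7). For an absolute constant $c_0$,
$$\gamma(1+\alpha)\le\tfrac14+\gamma\alpha\le(\log n)^{c_0}\sqrt{(1+\alpha)/H}.$$
This is false for $c_1=2c_0+3$ and large $n$. Hence $N^\star\le8N$. $\square$

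### A.3 Proof of Bound 3

Let $L=\log n$, $\epsilon=L^6/\sqrt n$ and $K=2\lfloor C/2\rfloor$. We take $n$ large enough that $\epsilon\le1/2$.

**The distributions.** The space $\mathcal Z$ has three parts:

- *left vertices* $i\in[m]$;
- *right vertices* $j\in[n]$;
- *edges* $e=(i,j,v)$, where $v\subset[K]$ has size $K/2$.

The target $Q$ gives mass $1/3$ to each part, uniformly within it.

A secret consists of colours $c_i\in[K]$ and signs $s_j\in\{\pm1\}$. Let $\chi(c,v)=1$ if $c\in v$, and $-1$ otherwise. The source marginal $P$ equals $Q$ on vertices, and on edges
$$P(e)=Q(e)\big(1+\epsilon\,\chi(c_i,v)\,s_j\big).$$
It satisfies (H2).

A vertex is labelled by its colour or its sign. An edge is *active* if $c_i\in v$ and $s_j=1$. Active edges have label $c_i$, and the others have label $\bot$. At each $z$, the possible symbols are $[K]$, $\{\pm1\}$ or $v\cup\{\bot\}$. Each of these sets has at most $C$ elements, so we read labels through a fixed surjection from $[C]$ at each $z$.

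**The label-aware test.** Let $n'=n/10$, $k=\lfloor m/n\rfloor$ and $m'=kn'$. The test uses the following independent samples of Poisson size. Its data suffice with probability $1-o(1)$, and it accepts otherwise.

1. *Regularity.* The star of a vertex $x$ consists of $x$ and its edges. Put $N_x=m$ for left vertices and $N_x=n$ for right vertices. On a target sample of mean size $m'$, accept if some star receives more than $m'L^2/(2N_x)$ points.
2. *Classifier.* On a source sample of mean size $n'$, record the first label seen at each vertex. Predict that $(i,j,v)$ is active if $i$ has a recorded colour in $v$ and $j$ has recorded sign $1$.
3. *Weights.* On $k$ target samples of mean size $n'$, let $\hat q_x$ be the fraction of the samples which contain the vertex $x$.
4. *Source statistic.* Take a new source sample of mean size $n'$. Call an edge with label $c\ne\bot$ a *claim*. Accept if some claim is in *conflict*, meaning that $i$ has a recorded colour other than $c$, or $j$ has recorded sign $-1$. Let $X_S=k\sum_{\text{claims}}\hat q_i\hat q_j$.
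5. *Target statistic.* On a new target sample of mean size $m'$, let $X_T$ count the edges predicted active.

If it has not accepted, the test rejects exactly when $X_S-X_T\ge L^5\sqrt n$.

Call a marginal *regular* if the star of every vertex $x$ has mass at most $L^2/N_x$. If the target is not regular, stage 1 accepts with probability $1-o(1)$, by Chebyshev's inequality. If the target is the distribution $Q$ above, stage 1 accepts with probability $o(1)$, by a Chernoff bound and a union bound.

So consider either a null pair with a regular common marginal, or one of our alternatives. In both cases the two marginals are regular and agree on vertices. The probability $q_x$ that $x$ is recorded therefore equals $\mathbb E\hat q_x$. For left vertices, $q_i\le L^2n/m$. The records, and the variables $\hat q_x$, are independent across vertices.

**Variances.** We claim that $X_S$ and $X_T$ have variance $O(L^8n)$.

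Given stages 2 and 3, both are Poisson sums. Their expected conditional variances are at most $k^2n'\max_i(q_i^2+q_i/k)$ and $m'\max_iq_i$ respectively. Both are $O(L^4n)$.

Each conditional mean has the form $\sum_em_e\,\xi_e\,\xi'_j$. Here $\xi'_j\in[0,1]$ depends only on the data at $j$. The factor $\xi_e\ge0$ depends only on the data at $i$, and is at most a variable $\bar\xi_i\in[0,1]$ of mean $q_i$. The coefficients $m_e\ge0$ sum to at most $L^2$ on a left star and to at most $L^2m/n$ on a right star.

Resampling the data at $i$ changes this sum by at most $2L^4q_i$ in mean square. Resampling at $j$ changes it by at most $\sum_{e\ni j}m_e\bar\xi_i$, which has mean at most $L^4$ and variance at most $L^6$. The Efron–Stein inequality [5] bounds the variance by half the sum of these mean squared changes, which is $O(L^8n)$.

**Validity.** Under a null pair, let $p(e,c)$ be the source mass of the edge $e$ with label $c\in v$. Let $a_i(c)$ be the conditional probability of colour $c$ at $i$, and $b_j$ that of sign $1$ at $j$. Then
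$$\mathbb EX_S=m'\sum_{e,c}p(e,c)\,q_iq_j,\qquad\mathbb EX_T\ge m'\sum_{e,c}p(e,c)\,q_iq_j\,a_i(c)\,b_j.$$
It follows that $\mathbb E(X_S-X_T)\le k(\Gamma_1+\Gamma_2)$, where
$$\Gamma_1=n'\sum_{e,c}p(e,c)\,q_i\,(1-a_i(c)),\qquad\Gamma_2=n'\sum_{e,c}p(e,c)\,q_j\,(1-b_j).$$

Given the record at a vertex, the number of conflicts with it is Poisson with some mean $\mu\le L^2$. A conflict then occurs with probability $1-e^{-\mu}\ge\mu/(2L^2)$. These events are independent across the vertices of one side. The expected values of $\mu$ sum to $\Gamma_1$ on the left and to $\Gamma_2$ on the right. Thus
$$\Pr(\text{no conflict})\le\exp\big(-\max(\Gamma_1,\Gamma_2)/(2L^2)\big).$$

If $\max(\Gamma_1,\Gamma_2)\ge L^3$, this is $o(1)$. Otherwise $\mathbb E(X_S-X_T)\le2kL^3\le2L^3\sqrt n$, and Chebyshev's inequality shows that the threshold is reached with probability $o(1)$. The test is valid.

**Power.** Take a secret with at least $n/4$ positive signs. No conflict occurs. Active edges have target mass at least $1/24$, and their source mass is $1+\epsilon$ times their target mass. Since $q_i=\Theta(n/m)$ and $q_j=\Theta(1)$,
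$$\mathbb E(X_S-X_T)=\Omega(\epsilon n)=\Omega(L^6\sqrt n).$$
By Chebyshev's inequality, the test rejects with probability $1-o(1)$.

**Blind tests.** Draw two independent uniform secrets $(c,s)$ and $(c',s')$. Let
$$\kappa_i=\mathbb E_v[\chi(c_i,v)\chi(c_i',v)].$$
It equals $1$ if $c_i=c'_i$ and $-1/(K-1)$ otherwise, so it has mean $0$ and variance $1/(K-1)$.

Put $\bar\kappa=\frac1m\sum_i\kappa_i$, $\bar s=\frac1n\sum_js_js'_j$ and $\ell=N\epsilon^2/3$. Then
$$1+\chi^2(\mathbb EP^N\|Q^N)=\mathbb E(1+\epsilon^2\bar\kappa\bar s/3)^N\le\mathbb Ee^{\ell\bar\kappa\bar s}.$$
Suppose that $\ell\le\min\{m,\sqrt{(K-1)nm/8}\}$. Applying $e^x\le1+x+x^2$, valid for $|x|\le1$, to each $\kappa_i$ gives
$$\mathbb Ee^{\ell\bar\kappa\bar s}\le\mathbb E\exp\Big(\frac{\ell^2\bar s^2}{(K-1)m}\Big)\le\mathbb Ee^{n\bar s^2/8}\le(3/4)^{-1/2}.$$
The last inequality holds because the even moments of $\sqrt n\,\bar s$ are at most those of a standard Gaussian.

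The total variation between $\mathbb EP^N$ and $Q^N$ is therefore below $1/4$. Every valid blind $N$-test has average power at most $1/3+1/4<2/3$, whereas the label-aware test detects a fraction $1-o(1)$ of the secrets. Hence $N^\star>N$. Since $K-1\ge C/3$, the bound follows. $\square$

### A.4 Proof of Proposition 2

A parity other than $\chi_s$ fits the source sample with probability $2^{-n}$. So $g=\chi_s$ except with probability at most $2^{d-n}\le2^{-n/2}$.

For the first claim, when $g=\chi_s$ the criterion for $\varphi_j$ is the absolute difference between the target and source averages of $\sigma_j\chi_s(a_j)$. The source average has mean $0$. The target average has mean $0$ for $j=b$ and $\epsilon$ for $j=1-b$.

By Hoeffding's inequality, all three averages are at distance less than $\epsilon/4$ from their means, except with probability $6e^{-A^2/32}$. In that case $\varphi_b$ is selected and the risk is $0$. Any parity on either representation has risk at most $1$, which gives the bound.

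For the second claim, the law of the source inputs does not depend on $(s,b)$. The functions $\sigma\chi_s(a)$ are orthonormal. So for either $b$, the law of $M$ target inputs averaged over $s\neq0$ has $\chi^2$ divergence from the uniform law equal to
$$\frac{(1+\epsilon^2)^M-1}{2^d-1}\le\frac{e^{n/5}}{2^d-1}=o(1)\qquad\text{for }M\le\frac{n^2}{5A^2}.$$
Any rule therefore selects $\varphi_{1-b}$ with probability at least $1/2-o(1)$. On that representation the prediction is independent of the uniform true class, and the risk is $1$. $\square$
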